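# Turán Graphons Minimise the Densities of All Chordal Graphs above a Linear Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimum homomorphism density of a chordal graph $H$ among graphons of edge density $p$. Kim, Baek, Lee and Yang showed that the balanced complete $k$-partite graphon $W_k$ is a minimiser at $p=1-1/k$ for every $k\ge r$, provided that $H$ is connected and all its maximal cliques have the same size $r\ge3$. For a general chordal graph, the best previous range was $k>72\,v(H)^{12}$, due to Kim. We remove the dependence on the number of vertices: for an absolute constant $C$, the graphon $W_k$ is the unique minimiser for every chordal graph of clique number $r\ge3$ and every $k\ge Cr$. More generally, the lower bound given by the chromatic polynomial holds at every edge density $p\ge1-1/(Cr)$. The linear dependence on $r$ in this statement is optimal, since the bound can fail at every $p$ strictly between $1-1/(r-1)$ and $1-1/r$. The proof constructs a random embedding of $H$ whose one-vertex marginals are prescribed in advance and favour points of high degree.

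## 1 Introduction

Determining how few copies of a fixed graph a dense graph can contain is one of the oldest problems in extremal graph theory. In the language of graph limits, it is the variational problem

$$\min_W\ t(H,W)\quad\text{subject to}\quad t(K_2,W)=p. \tag{1}$$

The basic example is the triangle. Goodman's inequality [7] gives $t(K_3,W)\ge p(2p-1)$, and the balanced complete $k$-partite graphon $W_k$, also called the Turán graphon, attains this value at $p=1-1/k$. For a graph $H$ with chromatic polynomial $P_H$, the corresponding *Goodman-type bound* [8] is

$$t(H,W)\ \ge\ \Phi_H(p):=(1-p)^{v(H)}P_H\!\left(\frac1{1-p}\right). \tag{2}$$

Since $t(H,W_k)=\Phi_H(1-1/k)$, the bound at $p=1-1/k$ says exactly that $W_k$ solves (1).

Guided by a neural search over graphons, Kim, Baek, Lee and Yang [10, Theorem D.2] proved that $W_k$ solves (1) for all $k\ge r$ when $H$ is a connected chordal graph whose maximal cliques all have size $r\ge3$. Kim [9] extended this to two further classes of chordal graphs. For an arbitrary chordal graph, the best available result is Kim's theorem on graphs of odd girth [9, Theorem 1.6], which gives (2) for $p>1-1/(72\,v(H)^{12})$. Even for chordal graphs without $K_4$, this supplies no single $k\ge3$ that works for all of them.

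We prove that (2) holds for **every** chordal graph of clique number $r$ as soon as

$$p\ \ge\ 1-\frac1{Cr},$$

where $C$ is an absolute constant (Theorem 4.2). For $r\ge3$ and $k\ge Cr$, the graphon $W_k$ is the only minimiser. We also show that irregular degrees increase the density by a factor exponential in $e(H)$ (Theorem 4.1). The threshold for (2) has the right order: for every $p$ strictly between $1-1/(r-1)$ and $1-1/r$, some chordal graph of clique number $r$ violates it (Proposition 4.3). We do not reach the range $r\le k<Cr$, which remains open for general chordal graphs.

The arguments for chordal graphs in [9] glue together copies of one symmetric distribution on cliques, or add universal vertices. We instead embed $H$ one vertex at a time, and three difficulties determine the design.

First, common neighbourhoods vary in size, and this costs entropy. We pay for the loss by favouring points of high degree, more strongly at vertices with more earlier neighbours.

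Second, a small error in the law of one vertex may affect arbitrarily many later vertices. We therefore prescribe each marginal exactly and realise it by matrix scaling.

Third, several points of low degree may have no common neighbour. We forbid such configurations and show that doing so has negligible cost.

## 2 Background

Graphs are finite and simple, and $v(H)$ and $e(H)$ denote the numbers of vertices and edges. A *graphon* is a symmetric measurable function $W:[0,1]^2\to[0,1]$, and

$$t(H,W)=\int\prod_{uv\in E(H)}W(x_u,x_v)\prod_{v\in V(H)}dx_v;$$

see [13]. The graphon $W_k$ has $k$ parts of measure $1/k$, and equals $0$ within parts and $1$ between them. Integrals and $L^2$ norms refer to Lebesgue measure, $|S|$ is the measure of a set $S\subseteq[0,1]$, and logarithms are natural.

**Chordal graphs.** A graph is *chordal* if all its induced cycles are triangles. A vertex is *simplicial* if its neighbours form a clique. By a theorem of Dirac [6], a chordal graph that is not complete has two non-adjacent simplicial vertices.

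Given a nonempty clique $S$ of a connected chordal graph $H$, we can therefore delete simplicial vertices outside $S$ until only $S$ remains. The graph stays connected throughout. Reversing the deletions gives an ordering $v_1,\dots,v_n$ that starts with $S$ and has the following property: for each $v\ne v_1$, the set $P(v)$ of earlier neighbours of $v$ is a nonempty clique. We call these neighbours the *parents* of $v$, and write $j_v$ for their number, with $j_{v_1}=0$. Counting colourings in this order gives

$$\Phi_H(p)=\prod_{v\in V(H)}\bigl(1-j_v(1-p)\bigr). \tag{3}$$

Both sides of (2) are multiplicative over connected components.

**The complement of a graphon.** For a graphon $W$ of edge density $p$, put

$$U=1-W,\qquad q=1-p,\qquad (Uf)(x)=\int U(x,y)f(y)\,dy,$$

$$\delta(x)=\int U(x,y)\,dy,\qquad g=\delta-q,\qquad \operatorname{Var}(W)=\int g^2.$$

Thus $\int g=0$, and $\operatorname{Var}(W)$ is the variance of the degree function. We repeatedly use

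$$\prod_{i=1}^jW(x_i,y)\ \ge\ 1-\sum_{i=1}^jU(x_i,y). \tag{4}$$

If $\delta$ is constant and the factors in (3) are nonnegative, then (2) follows by integrating out the vertices in reverse order and applying (4). The difficulty lies in irregular graphons.

## 3 Random embeddings with prescribed marginals

In this section, $H$ is a connected chordal graph with clique number at most $r$, where $r\ge2$, ordered as in §2. The graphon $W$ is a step function with respect to a finite partition of $[0,1]$, and $q>0$. All functions below are step functions on the same partition. We fix

$$\theta=10^{-4},\qquad \eta=\theta^3,\qquad L=20/\eta,$$

and assume that

$$\varepsilon:=rq$$

is smaller than a suitable absolute constant. Constants in $O(\cdot)$ are absolute: they may involve $\theta,\eta,L$, but not $H$, $W$, $r$ or the vertex under consideration. The four lemmas of this section are proved in Appendices C and D.

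**Target marginals.** For each vertex $v$, let

$$l_v=\max\{j_v,1\},\qquad D_v=\{y:l_v\delta(y)>\theta\}.$$

We define probability densities $\pi_v$ along the ordering. Put $b_{v_1}=\delta$, and $b_v=\sum_{u\in P(v)}U\pi_u$ for $v\ne v_1$. Set

$$\psi_v(y)=\begin{cases}1-l_v\delta(y)&\text{if }y\notin D_v,\\ 1-\max\{\theta,b_v(y)\}&\text{if }y\in D_v\text{ and }b_v(y)\le1-\eta,\\ 0&\text{otherwise,}\end{cases} \tag{5}$$

and let $m_v=\int\psi_v$ and $\pi_v=\psi_v/m_v$. The benefit of this bias is measured by

$$\gamma_v=q-\int\delta\pi_v,\qquad \Gamma_v=\sum_{u\in P(v)}\gamma_u.$$

Every loss incurred when embedding $v$ will be compared with $\Gamma_v$.

**Lemma 3.1.** *The following hold for every vertex $v$.*

(a) *We have $1-O(\varepsilon)\le m_v\le1$, $\ \pi_v\le1+O(\varepsilon)$, and $\delta-O(\varepsilon)\le b_v\le(1+O(\varepsilon))\,l_v\delta$.*

(b) *Wherever $\pi_v>0$, we have $b_v\le1-\eta$, $\ \delta\le1-\eta/2$, and*
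$$\pi_v\le(1+O(\varepsilon))\min\{1-b_v,\ 1-\delta\}.$$

(c) *We have $\gamma_v\ge(1-O(\varepsilon))\operatorname{Var}(W)$ and $\int\delta(1-\pi_v)^2\le2\gamma_v$.*

(d) *If $v\ne v_1$, then*
$$j_v^2\int_{D_v^c}g^2+\theta j_v\int_{D_v}\delta\ \le\ 5\Gamma_v.$$

The next lemma bounds the entropy of a step in an idealised setting, where the right side of (4) is replaced by its mean $1-b_v$. An integrand with a factor $\pi_v$ or $\psi_v$ is taken to be zero where that factor vanishes.

**Lemma 3.2.** *We have $\int\pi_{v_1}\log\pi_{v_1}\le1.01\operatorname{Var}(W)$. For $v\ne v_1$,*

$$\int\pi_v\log\frac{1-b_v}{\pi_v}\ \ge\ \log(1-j_vq)+0.9\,\Gamma_v.$$

**Sampling procedure.** Let

$$Y=\{y:\delta(y)>q/\sqrt\varepsilon\},\qquad \xi=\delta\,\mathbf 1_Y.$$

By Markov's inequality, $|Y|\le\sqrt\varepsilon$. We sample points $X_v\in[0,1]$ in order, and write $\kappa_v$ for the conditional density of $X_v$ given all earlier points. The first point has density $\kappa_{v_1}=\pi_{v_1}$. For $v\ne v_1$, define the random forbidden set

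$$F_v=\Bigl\{y:\ \pi_v(y)>0\ \text{ and }\ \xi(y)+\sum_{u\in P(v)}\xi(X_u)>1-\frac\eta4\Bigr\}.$$

For a deterministic probability density $w_v$, still to be chosen, put

$$B_v(y)=\mathbf 1[y\notin F_v]\prod_{u\in P(v)}W(X_u,y),\qquad Z_v=\int B_vw_v,\qquad \kappa_v=\frac{B_vw_v}{Z_v}. \tag{6}$$

**Lemma 3.3.** *There are densities $w_v\le1+\eta/10$, positive exactly where $\pi_v$ is positive, for which the procedure is well defined and the following hold for every $v$.*

(a) *The point $X_v$ has density $\pi_v$.*

(b) *We have $\kappa_v\le L$ and $\mathbb E\|\kappa_v-1\|_2^2\le\sqrt\varepsilon$.*

(c) *If $v\ne v_1$, then $\sum_{u\in P(v)}\delta(X_u)+|F_v|\le1-\eta/5$ almost surely.*

**Entropy of one step.** The parents are random and dependent, so the actual entropy may fall below the idealised value in Lemma 3.2. The main estimate shows that the shortfall is at most about $\Gamma_v/2$.

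**Lemma 3.4.** *For every $v\ne v_1$,*

$$\mathbb E\log Z_v-\int\pi_v\log w_v\ \ge\ \log(1-j_vq)+0.39\,\Gamma_v.$$

## 4 Results on density minimisation

**The lower bound.** We first prove a stronger form of (2) for connected graphs.

**Theorem 4.1.** *There is an absolute constant $C\ge1$ with the following property. Let $H$ be a connected chordal graph with at least three edges and clique number at most $r$. Every graphon $W$ of edge density $p\ge1-1/(Cr)$ satisfies*

$$t(H,W)\ \ge\ \Phi_H(p)\,\exp\!\Bigl(\frac{e(H)\operatorname{Var}(W)}{25}\Bigr).$$

*Proof.* The case $p=1$ is trivial. Averaging $W$ over finer and finer dyadic grids preserves $p$ and gives step graphons that converge to $W$ in $L^1$. Both $t(H,\cdot)$ and $\operatorname{Var}$ are continuous under this convergence, so we may assume that $W$ is a step graphon. Since $\varepsilon\le1/C$, the results of §3 apply when $C$ is large enough.

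The joint density of the points $X_v$ is the product of their conditional densities. Jensen's inequality, (6) and Lemma 3.3(a) give

$$\begin{aligned}\log t(H,W)&\ge\mathbb E\log\frac{\prod_{uv\in E(H)}W(X_u,X_v)}{\prod_v\kappa_v(X_v)}\\&=-\int\pi_{v_1}\log\pi_{v_1}+\sum_{v\ne v_1}\Bigl(\mathbb E\log Z_v-\int\pi_v\log w_v\Bigr).\end{aligned}$$

By Lemma 3.1(c), $\sum_{v\ne v_1}\Gamma_v\ge(1-O(\varepsilon))\,e(H)\operatorname{Var}(W)$. Lemmas 3.2 and 3.4, together with (3), now yield

$$\log t(H,W)\ \ge\ \log\Phi_H(p)+\bigl(0.38\,e(H)-1.01\bigr)\operatorname{Var}(W).$$

The last coefficient is at least $e(H)/25$ because $e(H)\ge3$. ∎

**The minimisers.** The following is the main result. The constant $C$ is that of Theorem 4.1.

**Theorem 4.2.** *Let $H$ be any chordal graph of clique number $r\ge3$, and let $W$ be a graphon of edge density $p$ with $1-1/(Cr)\le p<1$. Then*

$$t(H,W)\ge\Phi_H(p).$$

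*Equality holds if and only if $p=1-1/k$ for an integer $k$ and $W=W_k$ almost everywhere, up to relabelling. In particular, for every integer $k\ge Cr$, the graphon $W_k$ is the unique minimiser of $t(H,W)$ subject to $t(K_2,W)=1-1/k$.*

*Proof.* Components with at least three edges satisfy (2) by Theorem 4.1. Any other component is a vertex, an edge or a path with two edges. For these, (2) is an identity or follows from the Cauchy–Schwarz inequality. Multiplying over components proves the bound, and $W_k$ attains it.

Suppose that equality holds. All the lower bounds are positive, so equality holds for each component. Choose a component $H'$ containing a triangle. Theorem 4.1 gives $\operatorname{Var}(W)=0$, so $\delta=q$ almost everywhere. Order $H'$ so that it starts with the triangle. Integrating out the other vertices with (4) gives

$$t(H',W)\ \ge\ t(K_3,W)\prod_{i\ge4}(1-j_{v_i}q).$$

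Hence $t(K_3,W)\le(1-q)(1-2q)$. Expanding $W=1-U$ gives $t(K_3,W)=1-3q+3q^2-t(K_3,U)$, and therefore $t(K_3,U)\ge q^2$.

Let $V(x,y)=\int U(x,z)U(z,y)\,dz$. Then $V\le q$ almost everywhere, $\int V=q^2$, and $\int UV=t(K_3,U)\ge q^2$. Thus the nonnegative functions $U(q-V)$ and $(1-U)V$ both have integral zero. It follows that, almost everywhere, $U\in\{0,1\}$ and $V=qU$.

Put $U_x=\{z:U(x,z)=1\}$. For almost every $x$, this set has measure $q$, and $U_y=U_x$ up to a null set for almost every $y\in U_x$. So $U=1$ almost everywhere on $U_x\times U_x$, and $U=0$ almost everywhere on $U_x\times U_x^c$. Removing $U_x$ and repeating partitions $[0,1]$, up to a null set, into sets of this kind, each of measure $q$. Hence $k=1/q$ is an integer and $W$ is $W_k$. ∎

**Optimality of the threshold.** Let $H_{r,s}$ be obtained from $K_r$ by attaching $s$ pendant edges to each vertex. It is chordal and has clique number $r$. The obstruction below is of the kind that Erdős found for degree sums in cliques; see [2].

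**Proposition 4.3.** *Let $r\ge3$ and $1-1/(r-1)<p<1-1/r$. There is a graphon $W$ of edge density $p$ such that $t(H_{r,s},W)/\Phi_{H_{r,s}}(p)\to0$ as $s\to\infty$.*

*Proof.* Take a set $S$ of measure $a=q-\tau$, where $\tau>0$ is small. Let $W$ equal $0$ on $S\times S$, equal $1$ between $S$ and $S^c$, and equal

$$\frac{p-2a(1-a)}{(1-a)^2}$$

on $S^c\times S^c$. At $\tau=0$ this value is $(1-2q)/p\in(0,1)$. So for small $\tau$ we obtain a graphon, and its edge density is $p$.

The degrees on $S$ and $S^c$ are

$$d_1=p+\tau,\qquad d_2=\frac p{1-a}-a=p-\frac qp\,\tau+O(\tau^2).$$

Thus $d_2<d_1$. The derivative of $\log(d_1d_2^{r-1})$ at $\tau=0$ is $(1-rq)/p^2<0$, so we can fix $\tau$ with $d_1d_2^{r-1}<p^r$.

A clique of positive weight has at most one point in $S$. Consequently,

$$t(H_{r,s},W)\le(d_1d_2^{r-1})^s,\qquad\text{whereas}\qquad \Phi_{H_{r,s}}(p)=p^{rs}\prod_{j=1}^{r-1}(1-jq).$$

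The last product is positive and does not depend on $s$. ∎

Let $q^*(r)$ be the supremum of the numbers $q_0$ such that (2) holds for all chordal graphs of clique number $r$ whenever $p\ge1-q_0$. Theorem 4.2 and Proposition 4.3 give

$$\frac1{Cr}\ \le\ q^*(r)\ \le\ \frac1r\qquad(r\ge3).$$

## A Related work

Problem (1) was solved at all densities for triangles by Razborov [15] and for all cliques by Reiher [16]. Bennett, Dudek, Lidický and Pikhurko [1] settled $C_5$ at the densities $1-1/k$. Im, Kim and Yang [8] proved (2) for all odd cycles when $p\ge2/3$, and posed the problem of classifying the graphs that satisfy it. Their description of the equality cases includes the statement about triangles that ends the proof of Theorem 4.2; we gave a direct argument for completeness.

The closest work is [10] and its sequel [9]. In the full range $p>1-1/(r-1)$, Kim proves (2) for trivially perfect graphs. He also proves it for connected chordal graphs in which the multiplicities of the roots $0,1,\dots,r-1$ of $P_H$ are nondecreasing, a class that contains the graphs of [10]. The latter proof combines Lee's entropy construction [12] with the Moon–Moser inequalities [14]. These classes exclude graphs as simple as $H_{r,s}$ with $r\ge3$ and $s\ge1$.

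Kim's threshold $72\,v(H)^{12}$ comes from an expansion over forests and applies to all graphs of odd girth. Theorem 4.2 improves it for all but finitely many nonbipartite chordal graphs. Kim also lists the graphs on at most six vertices that violate the Goodman-type bound. The purpose of Proposition 4.3 is to locate violations right up to $1-1/r$.

Bounding homomorphism counts by the entropy of a random embedding is a standard method [4, 11, 12]. The choice of $w_v$ in (6) is an instance of matrix scaling [17]. Couplings with fixed marginals and large entropy are central to the work of Cuckler and Kahn [5] on Dirac graphs. Keeping marginals exact along a degeneracy ordering also appears in list packing [3]. The ingredients specific to this paper are the marginals (5) and the comparison of all entropy losses with $\Gamma_v$.

## B Limitations

The constant $C$ is effective but very large, and we have not tried to optimise it. For the special classes treated in [9, 10], those papers give a wider range of densities than Theorem 4.2.

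Proposition 4.3 concerns densities that are not of the form $1-1/k$. It therefore leaves open whether $W_k$ is a minimiser for every chordal graph and every $k\ge r$. We conjecture that it is, and more strongly that $q^*(r)=1/r$. Some evidence comes from Bollobás and Nikiforov [2]. They proved that an $n$-vertex graph, $n\ge r$, with at least as many edges as the $r$-partite Turán graph has an $r$-clique whose average degree is at least that of the whole graph.

## C Properties of the target marginals

We omit the subscript $v$ throughout this appendix.

*Proof of Lemma 3.1.* (a) Whatever the function $b$ is, (5) gives $0\le1-\psi\le\min\{1,l\delta/\theta\}$. Hence $1-\varepsilon/\theta\le m\le1$. It follows that $\pi\le1+O(\varepsilon)$, and so $\int|\pi-1|=O(\varepsilon)$. These bounds hold for all vertices with the same constants. For each parent $u$, they imply

$$\delta-O(\varepsilon)\le U\pi_u\le(1+O(\varepsilon))\,\delta.$$

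The lower bound on $b$ follows by keeping one parent, and the upper bound by summing over all parents. For $v_1$, both bounds are immediate.

(b) Outside $D$, part (a) gives $b\le l\delta+O(\varepsilon)\le2\theta$. Together with (5), this shows that wherever $\psi>0$,

$$\psi\le1-b+O(\varepsilon)\qquad\text{and}\qquad\eta\le1-b\le1-\delta+O(\varepsilon).$$

In particular, $1-\delta\ge\eta/2$ there. Since $1-b$ and $1-\delta$ are bounded away from zero, the additive errors can be replaced by factors $1+O(\varepsilon)$.

(c) Put $\zeta=1-lq-\psi$ and $\bar\zeta=\int\zeta$. Since $\int g=0$, we have

$$m\gamma=\int g\zeta,\qquad 1-\pi=\frac{\zeta-\bar\zeta}m. \tag{7}$$

Outside $D$, we have $\zeta=lg$. On $D$, we have $q\le(\varepsilon/\theta)\delta$ and $1-\psi\ge\max\{\theta,\delta-O(\varepsilon)\}$, so

$$g\ge(1-O(\varepsilon))\,\delta>0,\qquad \zeta\ge(1-O(\varepsilon))\max\{\theta,\delta\}.$$

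Thus, at every point, $|\zeta|\le1$, $\ |\zeta|=O(l|g|)$, and

$$g\zeta\ \ge\ (1-O(\varepsilon))\max\bigl\{g^2,\ |g|\min\{l|g|,\theta\}\bigr\}\ \ge\ 0. \tag{8}$$

As $m\le1$, we have $\gamma\ge\int g\zeta$, which proves the first claim. Moreover,

$$q\bar\zeta^2\le q\int\zeta^2=O(lq)\int g\zeta=O(\varepsilon\gamma),$$

$$\int\delta\zeta^2=\int g\zeta^2+q\int\zeta^2\le(1+O(\varepsilon))\,\gamma.$$

By (7) and the triangle inequality in $L^2(\delta\,dx)$, we obtain $\int\delta(1-\pi)^2\le(1+O(\sqrt\varepsilon))\gamma\le2\gamma$.

(d) List the parents in order as $u_1,\dots,u_j$. They form a clique, so $l_{u_i}\ge\max\{i-1,1\}\ge i/2$. Hence

$$\sum_{i=1}^j\min\{l_{u_i}|g|,\theta\}\ \ge\ \sum_{i=1}^j\frac i{2j}\min\{j|g|,\theta\}\ \ge\ \frac j4\min\{j|g|,\theta\}.$$

Applying (8) to each parent gives

$$\Gamma\ \ge\ \Bigl(\frac14-O(\varepsilon)\Bigr)\int j|g|\min\{j|g|,\theta\}.$$

Outside $D$ we have $j|g|\le\theta$, so the integrand equals $j^2g^2$. On $D$ it is at least $(1-O(\varepsilon))\,\theta j\delta$. This proves (d). ∎

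*Proof of Lemma 3.2.* For $v_1$, we have $\psi=1-\delta$ where $\delta\le1-\eta$, and $\psi=0$ elsewhere. In the first case $\zeta=g$. In the second, $g\ge1/2$ and $\zeta=1-q\le g+\eta$. So $|\zeta|\le(1+2\eta)|g|$, and (7) gives

$$\int\pi\log\pi\le\int(\pi-1)^2\le m^{-2}\int\zeta^2\le1.01\operatorname{Var}(W).$$

Now let $v\ne v_1$, and put

$$c=1-jq,\qquad f=j\delta-b=\sum_{u\in P(v)}U(1-\pi_u),\qquad T=\sum_{u\in P(v)}U\bigl((1-\pi_u)^2\bigr).$$

Then $\int f=\Gamma$, and $\int T\le2\Gamma$ by Lemma 3.1(c). The Cauchy–Schwarz inequality gives $f^2\le j\delta\,T$ pointwise. With Lemma 3.1(d), this yields

$$\int_{D^c}f^2\le2\theta\Gamma,\qquad \int_D|f|\le\Bigl(2\Gamma\cdot j\int_D\delta\Bigr)^{1/2}\le\sqrt{10/\theta}\;\Gamma. \tag{9}$$

Also $|D|\le\theta^{-1}j\int_D\delta\le5\Gamma/\theta^2$.

Define

$$\rho=j\delta-1+\psi+\psi\log\frac{1-b}\psi.$$

Since $\log(c/m)\le c/m-1$,

$$\int\pi\log\frac{1-b}\pi=\log m+\frac{c-m}m+\frac1m\int\rho\ \ge\ \log c+\frac1m\int\rho.$$

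As $m\le1$, it suffices to show that $\int\rho\ge0.9\,\Gamma$. We bound $\rho$ in four cases.

- Outside $D$, we have $1-b=\psi+f\ge1/2$. Using $\log(1+x)\ge x/(1+x)$, we get $\rho=\psi\log(1+f/\psi)\ge f-f^2/(1-b)\ge f-2f^2$.
- On $D$, where $b<\theta$, we have $f\ge\theta-b>0$ and $\log\frac{1-b}{1-\theta}\ge\theta-b$. Hence $\rho\ge f-\theta(\theta-b)\ge f-\theta|f|$.
- On $D$, where $\theta\le b\le1-\eta$, we have $\rho=f$.
- On $D$, where $b>1-\eta$, we have $\rho=j\delta-1\ge f-\eta$.

Integrating, and using (9) and $\eta=\theta^3$, we conclude that

$$\int\rho\ \ge\ \bigl(1-4\theta-\sqrt{10\theta}-5\theta\bigr)\Gamma\ \ge\ 0.9\,\Gamma.\qquad∎$$

## D Properties of the random embedding

When treating a vertex $v\ne v_1$, we again omit the subscript $v$. We list its parents in order as $u_1,\dots,u_j$, abbreviate $X_i=X_{u_i}$, and put

$$A(y)=\sum_{i=1}^jU(X_i,y).$$

By (4), we have $B\ge1-A-\mathbf 1_F$. Once the parents have their prescribed marginals, $\mathbb EA(y)=b(y)$.

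*Proof of Lemma 3.3.* We use induction along the ordering. Every probability density $\kappa$ satisfies $\|\kappa-1\|_2^2\le\max\kappa-1$, so the claims for $v_1$ follow from Lemma 3.1(a). Suppose that all vertices before $v$ have been treated.

*The parents leave room.* The clique $P(v)$ is contained in $\{u_j\}\cup P(u_j)$. Since $X_j$ avoids $F_{u_j}$, we have

$$\sum_i\xi(X_i)\le1-\eta/4.$$

If $u_j=v_1$, this follows instead from Lemma 3.1(b). Hence $F\subseteq Y$, and $|F|\le\sqrt\varepsilon$. Also $\delta\le\xi+q/\sqrt\varepsilon$, so

$$\sum_i\delta(X_i)+|F|\le1-\eta/4+2\sqrt\varepsilon\le1-\eta/5.$$

This is (c).

If $y\in F$, then $\xi(y)\le1-\eta/2$ by Lemma 3.1(b), and so $\sum_i\xi(X_i)>\eta/4$. Since $\mathbb E\sum_i\delta(X_i)=O(\varepsilon)$, Markov's inequality gives

$$\Pr[y\in F]=O(\varepsilon)\quad\text{for every }y. \tag{10}$$

*Choice of the weights.* Let $\Sigma=\{\pi>0\}$. Let $\mathcal K$ be the set of probability densities $w\le1+\eta/10$ that are step functions on the given partition and vanish outside $\Sigma$. This is a compact convex set in a finite-dimensional space, and it contains $\pi$. For $w\in\mathcal K$, put $Z_w=\int Bw$. By (c),

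$$1\ \ge\ Z_w\ \ge\ 1-\int Aw-\int_Fw\ \ge\ 1-\Bigl(1+\frac\eta{10}\Bigr)\Bigl(1-\frac\eta5\Bigr)\ \ge\ \frac\eta{10}. \tag{11}$$

By (10), we have $\mathbb E(1-Z_w)\le2\,\mathbb E\bigl(\sum_i\delta(X_i)+|F|\bigr)=O(\varepsilon)$. Therefore $\mathbb E[1/Z_w]=1+O(\varepsilon)$.

Put $M_w(y)=\mathbb E[B(y)/Z_w]$. For $y\in\Sigma$,

$$1-b(y)-O(\varepsilon)\ \le\ \mathbb EB(y)\ \le\ M_w(y)\ \le\ 1+O(\varepsilon).$$

By Lemma 3.1(b), the function $M_w$ is positive on $\Sigma$, and $\pi/M_w\le1+O(\varepsilon)$ there. Extend $\pi/M_w$ by zero outside $\Sigma$. Its integral is at least $1-O(\varepsilon)$. Thus

$$w\ \longmapsto\ \frac{\pi/M_w}{\int\pi/M_w}$$

is a continuous map from $\mathcal K$ to itself. By Brouwer's theorem, it has a fixed point $w$, which we take as $w_v$.

*The remaining properties.* At the fixed point, $wM_w$ is a constant multiple of $\pi$. Its integral is $\mathbb E[Z_w/Z_w]=1$, so $wM_w=\pi$. This proves (a). It also shows that $w$ is positive exactly on $\Sigma$ and that $w\le1+O(\varepsilon)$. Finally,

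$$\kappa\le\frac{1+O(\varepsilon)}{Z_w}\le L,\qquad \mathbb E\|\kappa-1\|_2^2\le\mathbb E\max\kappa-1=O(\varepsilon)\le\sqrt\varepsilon.$$

This proves (b). ∎

*Proof of Lemma 3.4.* Keep $c=1-jq$ and $f=j\delta-b$ from Appendix C.

*Moment bounds.* By Lemma 3.1(d),

$$j^2\int_{D^c}g^2=O(\Gamma),\qquad j\int_D\delta=O(\Gamma). \tag{12}$$

Also $j\int_D\delta\le\varepsilon$, and $0<g\le\delta\le1$ on $D$. Splitting each integral over $D$ and $D^c$, we obtain

$$j\int g^2=O(\Gamma),\qquad\Bigl(j\int|g|\Bigr)^2=O(\Gamma),\qquad\Bigl(j\int\xi\Bigr)^2=O(\sqrt\varepsilon\,\Gamma). \tag{13}$$

For the last bound we used $\xi\le2g$ on $Y$, which gives $\bigl(\int_{D^c}\xi\bigr)^2\le4|Y|\int_{D^c}g^2$.

By Lemma 3.3(b), any two distinct parents have joint density at most $L^2$. Hence, for every function $h$,

$$\mathbb E\Bigl(\sum_{i=1}^j|h(X_i)|\Bigr)^2\ \le\ L^2\Bigl[j\int h^2+\Bigl(j\int|h|\Bigr)^2\Bigr]. \tag{14}$$

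Put $g_i=g(X_i)$, $\ G_i=g_1+\dots+g_i$, $\ G_0=0$ and $G=G_j$. From (13), (14) and $\int|g|\le2q$, we get

$$\mathbb EG_i^2=O(\Gamma),\qquad \mathbb E|G_i|=O(\varepsilon)\qquad(0\le i\le j). \tag{15}$$

*The cost of the forbidden set.* Suppose that $y\in F$, and put $a_0=\xi(y)$ and $a_i=\xi(X_i)$ for $1\le i\le j$. These numbers are at most $1-\eta/2$ by Lemma 3.1(b), while their sum $a$ exceeds $1-\eta/4$. Therefore

$$\sum_{i\ne i'}a_ia_{i'}=\sum_ia_i(a-a_i)\ \ge\ \frac\eta8.$$

Integrating over $y$ and taking expectations, we find from the bound on joint densities and (13) that

$$\mathbb E|F|=O\Bigl(\Bigl(j\int\xi\Bigr)^2\Bigr)=O(\sqrt\varepsilon\,\Gamma).$$

Let $R=\int A\,(w-1)$, so that $1-\int Aw=c-G-R$. By (11),

$$\mathbb E\log Z\ \ge\ \mathbb E\log(c-G-R)-O(\sqrt\varepsilon\,\Gamma). \tag{16}$$

*Separating the fluctuations.* For $x<1$, let

$$\varphi(x)=-\log(1-x)-x\ \ge0.$$

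On $\Sigma$, define $z=1-\dfrac{(1-b)w}{c\pi}<1$, and put $\Lambda=\int\pi\varphi(z)\ge0$. Since $\mathbb E(c-G-R)=\int(1-b)w$, we have

$$\mathbb E\log(c-G-R)=\log c-1+\frac1c\int(1-b)w-\mathbb E\varphi\Bigl(\frac{G+R}c\Bigr).$$

Expanding the definition of $\Lambda$ gives

$$\Lambda=\log c-1+\frac1c\int(1-b)w-\int\pi\log w-\int\pi\log\frac{1-b}\pi.$$

Combining these two identities with (16) and Lemma 3.2, we obtain

$$\mathbb E\log Z-\int\pi\log w\ \ge\ \log c+\bigl(0.9-O(\sqrt\varepsilon)\bigr)\Gamma+\Lambda-\mathbb E\varphi\Bigl(\frac{G+R}c\Bigr). \tag{17}$$

It remains to bound the last term.

*The fluctuation caused by the weights.* We claim that

$$\int(1+j\delta)(w-1)^2=O(\Gamma+\Lambda). \tag{18}$$

On $D$, we have $|w-1|\le1$ and $1+j\delta=O(j\delta)$, so the contribution of $D$ is $O(\Gamma)$ by (12).

Outside $D$, the quantities $\pi$, $1-b$ and $1+j\delta$ lie in $[1/2,2]$, as do $c$ and $m$. Thus $z$ is bounded below by an absolute constant there, and $z^2=O(\pi\varphi(z))$. Furthermore, outside $D$,

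$$w=(1-z)\,\frac cm\Bigl(1-\frac f{1-b}\Bigr),\qquad\text{so}\qquad|w-1|=O\bigl(|z|+|m-c|+|f|\bigr).$$

We have $|m-c|=\bigl|\int_D(\psi-1+j\delta)\bigr|=O\bigl(j\int_D\delta\bigr)$, whose square is $O(\varepsilon\Gamma)$. Together with (9), this proves (18).

Now $R=\sum_ih(X_i)$ for $h=U(w-1)$. The Cauchy–Schwarz inequality gives

$$\int h^2\le q\int(w-1)^2,\qquad\Bigl(j\int|h|\Bigr)^2\le\Bigl(\int j\delta\,|w-1|\Bigr)^2\le jq\int j\delta\,(w-1)^2.$$

By (14) and (18), it follows that $\mathbb ER^2=O(\varepsilon)(\Gamma+\Lambda)$.

Put $\Delta=(G+R)/c-G$. Then $|\Delta|=O(\varepsilon|G|+|R|)$, so $\mathbb E\Delta^2=O(\varepsilon)(\Gamma+\Lambda)$ by (15). By Lemma 3.3(c) and (11), all of $g_i$, $G_i$ and $(G+R)/c$ lie in

$$I=[-1,\ 1-\eta/10].$$

On $I$, the second and third derivatives of $\varphi$ are $O(1)$, and $|\varphi'(x)|=O(|x|)$. Taylor's theorem and the Cauchy–Schwarz inequality give

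$$\mathbb E\varphi\Bigl(\frac{G+R}c\Bigr)\le\mathbb E\varphi(G)+O\bigl(\mathbb E|G\Delta|+\mathbb E\Delta^2\bigr)\le\mathbb E\varphi(G)+O(\sqrt\varepsilon)(\Gamma+\Lambda). \tag{19}$$

*The fluctuation caused by the degrees.* If $x$, $y$ and $x+y$ lie in $I$, then

$$\varphi(x+y)-\varphi(x)-\varphi(y)-\varphi'(x)y=\int_0^y(y-s)\bigl(\varphi''(x+s)-\varphi''(s)\bigr)\,ds=O(|x|y^2).$$

We apply this with $x=G_{i-1}$ and $y=g_i$, and sum over $i$:

$$\mathbb E\varphi(G)=\sum_{i=1}^j\Bigl(\mathbb E\varphi(g_i)+\mathbb E\bigl[\varphi'(G_{i-1})g_i\bigr]+O\bigl(\mathbb E[|G_{i-1}|g_i^2]\bigr)\Bigr). \tag{20}$$

To estimate the last two terms, condition on all points sampled before $X_i$. These determine $G_{i-1}$. Since $\kappa_{u_i}\le L$, (13) and (15) give

$$\mathbb E\bigl[|G_{i-1}|g_i^2\bigr]\le L\,\mathbb E|G_{i-1}|\int g^2=O(\varepsilon\Gamma/j).$$

As $\int g=0$, the conditional mean of $g_i$ is $\int(\kappa_{u_i}-1)g$. By (12), its absolute value is at most

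$$\|\kappa_{u_i}-1\|_2\Bigl(\int_{D^c}g^2\Bigr)^{1/2}+L\int_D\delta=O\Bigl(\frac{\|\kappa_{u_i}-1\|_2\sqrt\Gamma+\Gamma}j\Bigr).$$

Using $|\varphi'(G_{i-1})|=O(|G_{i-1}|)$, the Cauchy–Schwarz inequality, (15) and Lemma 3.3(b), we obtain

$$\bigl|\mathbb E[\varphi'(G_{i-1})g_i]\bigr|=O(\varepsilon^{1/4}\Gamma/j).$$

For the first term in (20), note that $\varphi(x)\le x^2/2$ for $x\le0$, and $(1-x)\varphi(x)\le x^2/2$ for $0\le x<1$. By Lemma 3.1(b), we have $\pi_{u_i}\le(1+O(\varepsilon))\min\{1,1-g\}$. Hence, by Lemma 3.1(c),

$$\mathbb E\varphi(g_i)=\int\pi_{u_i}\varphi(g)\le\Bigl(\frac12+O(\varepsilon)\Bigr)\operatorname{Var}(W)\le\Bigl(\frac12+O(\varepsilon)\Bigr)\gamma_{u_i}.$$

Substituting the three estimates into (20) gives

$$\mathbb E\varphi(G)\le\Bigl(\frac12+O(\varepsilon^{1/4})\Bigr)\Gamma. \tag{21}$$

Finally, (17), (19) and (21) yield

$$\mathbb E\log Z-\int\pi\log w\ \ge\ \log c+\bigl(0.4-O(\varepsilon^{1/4})\bigr)\Gamma+\bigl(1-O(\sqrt\varepsilon)\bigr)\Lambda.$$

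Since $\Gamma,\Lambda\ge0$, the right side is at least $\log(1-jq)+0.39\,\Gamma$ when $\varepsilon$ is sufficiently small. ∎
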